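# Sharp Consistency Thresholds for Euler's Elastica Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when classification with an Euler's elastica penalty is consistent. Lin et al. (2015) stated a universal consistency theorem under a covering number condition on the regularization parameters $\lambda_n$. The covering numbers in that condition are infinite, so no sequence satisfies it. We replace it by an explicit condition that is both necessary and sufficient. In dimensions $d=2,3$, the test and training risks converge to their optimal values for every distribution with an input density if and only if $\lambda_n\to0$ and $n^{\gamma}\lambda_n\to\infty$, where $\gamma=2/3$ for $d=2$ and $\gamma=1/3$ for $d=3$. The convergence is then almost sure. For $d\ge4$ no choice of $\lambda_n$ guarantees consistency, and replacing the squared curvature by its $p$-th power restores the guarantee exactly when $p\ge d-1$. We also find the minimax excess risk for regression functions of bounded elastica energy. In the plane it is of order $n^{-2/7}$ and is attained by the elastica classifier. For $d\ge3$ it is of order $n^{-1/(d+2)}$, the same as under a total variation bound. The lower bounds for $d\ge3$ come from almost minimal hypersurfaces that store labels in chains of catenoids.

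**Keywords:** Euler's elastica, geometric regularization, strong consistency, bracketing entropy, minimax rates, minimal surfaces

## 1. Introduction

Regularized risk minimization selects a classifier by adding a measure of complexity to the training loss. In geometric regularization this measure describes the shape of the decision function. Varshney and Willsky (2010) penalized the area of the decision boundary. Lin et al. (2012, 2015) penalized the area and the squared mean curvature of every level set, which together form the Euler's elastica (EE) energy. Without its curvature term this energy is the total variation (TV).

The statistical theory of TV is well developed. For $d\ge2$, narrow spikes fit any sample at negligible TV cost, so the penalty has to be discretized. Hu et al. (2022) discuss this obstruction and show that several discrete versions are minimax optimal for regression, up to logarithms. The closest work on classification is that of García Trillos and Murray (2017), who use TV on a neighborhood graph of radius $\varepsilon_n$. They prove consistency for $\varepsilon_n\ll\lambda_n\ll1$ and overfitting for $\lambda_n\ll\varepsilon_n$. Their radius exceeds $n^{-1/d}$ by a logarithmic factor, the input density is continuous and bounded above and below, and the Bayes classifier has bounded variation. The entropy of sets with smoothly parametrized boundaries is also classical (Dudley, 1974). An elastica bound, however, supplies no such parametrization when $d\ge3$.

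For the elastica penalty itself, the only consistency result we know is Theorem 12 of Lin et al. (2015). Section 3.2 shows that its hypothesis cannot be met. This leaves open whether curvature prevents overfitting at all, and how large $\lambda_n$ must be if it does. Our contributions are the following.

1. **A necessary and sufficient condition.** For $d=2,3$, Theorem 13 characterizes the sequences $\lambda_n$ for which the test and training risks converge to their optimal values under all absolutely continuous input laws. The thresholds are $n^{-2/3}$ and $n^{-1/3}$, with no logarithmic gap. We assume no regularity of the density or of the Bayes classifier.

2. **The critical curvature exponent.** For $d\ge3$, a penalty with curvature exponent $p$ can guarantee consistency for these laws if and only if $p\ge d-1$ (Theorems 10 and 14). For arbitrary input laws the elastica penalty gives no such guarantee in any dimension $d\ge2$. Local averaging restores it (Proposition 15).

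3. **Minimax rates in every dimension.** An elastica bound on the regression function improves the classification rate of a TV bound from $n^{-1/4}$ to $n^{-2/7}$ in the plane. For $d\ge3$ it gives no improvement (Theorem 17).

Section 2 collects the geometric tools and Section 3 formulates the learning problem. Section 4 estimates the complexity of elastica balls from above and below. These estimates give the consistency theorems of Section 5 and the rates of Section 6. A gluing computation is deferred to Appendix A.

## 2. Preliminaries

We begin with the energy and three known results. Throughout, $d\ge2$, $\Omega=[0,1]^d$, $\Omega_\rho=[\rho,1-\rho]^d$, and

$$
\gamma=\begin{cases}2/3,&d=2,\\ 1/d,&d\ge3.\end{cases}
$$

We write $|\cdot|$ for volume or surface area. The positive constants $c,C$ may change from line to line.

### 2.1 Euler's Elastica (EE)

Let $\mathcal F$ be the set of functions $f:\Omega\to[-1,1]$ that extend smoothly to a neighborhood of $\Omega$. Fix $b>0$. For $p\ge1$ put

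$$
E_p(f)=\int_{\Omega\cap\{\nabla f\neq0\}}(1+b|\kappa|^p)\,|\nabla f|\,dx,\qquad \kappa=\nabla\cdot\frac{\nabla f}{|\nabla f|}.
$$

The elastica energy is $E=E_2$. Note that $E_p(af)=aE_p(f)$ for $0<a\le1$.

Call $t$ *regular* if it is a regular value of $f$ and of the restriction of $f$ to every face of $\Omega$. By Sard's theorem almost every $t$ is regular. For regular $t$ and $S=\{f>t\}$, write $\partial S=\{f=t\}$ and

$$
W(S)=\int_{\partial S}(1+b|H|^p),
$$

where $H$ is the sum of the principal curvatures. Let $\mathcal S(A)$ be the family of all such sets with $W(S)\le A$. The coarea formula gives

$$
E_p(f)=\int_{-1}^1W(\{f>t\})\,dt. \tag{1}
$$

For $1/h\in\mathbb N$, let $\Pi_h$ replace a function by its averages on the grid cubes of side $h$. The Poincaré inequality gives

$$
\|f-\Pi_hf\|_{L^1(\Omega)}\le Ch\int_\Omega|\nabla f|\le ChE_p(f). \tag{2}
$$

### 2.2 Curves and Minimal Surfaces

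**Theorem 1** *(1)* (Birman and Solomjak, 1967) *For $0<\varepsilon\le1$, a bounded subset of $W^{2,2}([0,1];\mathbb R^2)$ can be partitioned into at most $\exp(C\varepsilon^{-1/2})$ classes of diameter at most $\varepsilon$ in the supremum norm.*

*(2)* (Michael and Simon, 1973) *A compact smooth hypersurface $\Sigma\subset\mathbb R^{m+1}$ with boundary, $m\ge2$, satisfies*

$$|\Sigma|^{(m-1)/m}\le C_m\Big(|\partial\Sigma|+\int_\Sigma|H|\Big).$$

*(3)* (Karcher, 1988; Pérez and Traizet, 2007) *Let $e_1,\dots,e_4\in\mathbb R^2$ be distinct unit vectors, and let $q_1,\dots,q_4\ge2$ be integers with even sum and $\sum q_ie_i=0$. There is a properly embedded minimal surface $\mathcal T\subset\mathbb R^2\times\mathbb R$, called a saddle tower, that is symmetric in every plane $\mathbb R^2\times\{k\}$, $k\in\mathbb Z$. It consists of a core, which is compact modulo the period $(0,0,2)$, and of $q_i$ disjoint wings for each $i$. These wings are graphs over the half-plane $\{te_i:t\ge t_0\}\times\mathbb R$, and they converge to constants exponentially in $t$, with all derivatives.*

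In part (3), the vectors $q_ie_i$ bound a convex polygon with an even number of unit edges. Every such polygon is the flux polygon of a saddle tower, apart from certain parallelograms with a side of length one (see also Mazet et al., 2006, Section 1 and Proposition 4). The wings are the Scherk-type ends. They converge exponentially because the Weierstrass data extend meromorphically to the ends.

## 3. The Learning Framework

### 3.1 Problem Setup

The training set $T=((X_i,Y_i))_{i\le n}$ is drawn independently from a distribution $P$ on $\Omega\times\{-1,1\}$ with input marginal $\mu$. The loss is $L(y,t)=\varphi(yt)$, where $\varphi:[-1,1]\to[0,\infty)$ is continuous. Any other bounded symmetric range reduces to $[-1,1]$ by scaling. Put

$$\Phi(\alpha,t)=\alpha\varphi(t)+(1-\alpha)\varphi(-t),\qquad \Phi^*(\alpha)=\min_{|t|\le1}\Phi(\alpha,t).$$

**Definition 2** *The loss is **admissible** if all minimizers of $\Phi(\alpha,\cdot)$ are positive whenever $\alpha>1/2$.*

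We assume admissibility throughout. It holds for the squared, hinge, logistic and exponential losses. Write $\|\varphi\|=\max\varphi$ and $\varphi_*=\min\varphi=\varphi(t_*)$, where $t_*>0$. Since $t$ and $-t$ cannot both minimize $\varphi$, we have $\Phi^*(2/3)>\varphi_*$.

With the convention $\operatorname{sign}0=-1$, define

$$
R_P(f)=P(\operatorname{sign}f(X)\ne Y),\quad R_{L,P}(f)=\mathbb E\,L(Y,f(X)),\quad R_{L,T}(f)=\frac1n\sum_{i=1}^nL(Y_i,f(X_i)).
$$

Let $R_P$ and $R_{L,P}$ be the infima of the first two risks over measurable $f:\Omega\to[-1,1]$. For $\lambda_n>0$ the objective is

$$J_n(f)=R_{L,T}(f)+\lambda_nE_p(f).$$

We work in $\mathcal F$, where both curvature and point values are defined. The infimum need not be attained there, so we allow almost minimizers, as in García Trillos and Murray (2017, Remark 1.2).

**Definition 3** *A **$p$-elastica classifier** is a sequence of measurable rules $T\mapsto f_n\in\mathcal F$ with $J_n(f_n)\le\inf_{\mathcal F}J_n+\tau_n$ for some deterministic tolerances $\tau_n\to0$. For $p=2$ it is called an **elastica classifier**.*

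Such rules exist for all positive tolerances. Indeed, the pairs $(f,E_p(f))$ of finite energy have a countable dense subset in $C(\Omega)\times\mathbb R$, and one can take its first member that meets the tolerance. A classifier is *Bayes consistent* for $P$ if $R_P(f_n)\to R_P$ in probability. It is *universally consistent* if this holds for all $P$.

The next two lemmas are versions of standard steps in Steinwart (2005).

**Lemma 4 (Calibration)** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $P$ and all measurable $f:\Omega\to[-1,1]$,*

$$R_P(f)-R_P\le\varepsilon+(R_{L,P}(f)-R_{L,P})/c_\varepsilon.$$

**Proof** The continuous function $\Phi(\alpha,t)-\Phi^*(\alpha)$ is positive on the compact set where $|2\alpha-1|\ge\varepsilon$ and $(2\alpha-1)t\le0$. Let $c_\varepsilon$ be a positive lower bound for it there. With $\alpha(x)=P(Y=1\mid X=x)$, the excess risk is the $\mu$-integral of $|2\alpha-1|$ over the set where $f$ has the wrong sign. Split this set according to whether $|2\alpha-1|<\varepsilon$. ■

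**Lemma 5 (Approximation)** *For all $P$ and $p$, we have $\inf\{R_{L,P}(f):f\in\mathcal F,\ E_p(f)<\infty\}=R_{L,P}$.*

**Proof** It suffices to approximate a continuous $g:\Omega\to[-1,1]$ in $L^1(\mu)$. By the Besicovitch covering theorem, finitely many disjoint closed balls of arbitrarily small radii, with centers $x_j\in\Omega$, cover all but an arbitrarily small mass. Take radial cutoffs $0\le\psi_j\le1$ that have disjoint supports and equal one on these balls. Then $f=\sum g(x_j)\psi_j$ approximates $g$. Its curvature is bounded where $\nabla f\ne0$, so its energy is finite. ■

### 3.2 The Covering Number Condition

Theorem 12 of Lin et al. (2015) assumes that $\lambda_n\to0$ and

$$
\frac1n\|L_{\lambda_n}\|_\infty^2\ln\mathcal N\big(\delta_{\lambda_n}I,\ \omega^{-1}(L_{\lambda_n},\varepsilon)\big)\to0\quad\text{for all }\varepsilon>0 .
$$

Here $\delta_\lambda I$ is a TV ball whose radius tends to infinity as $\lambda\to0$, $\mathcal N$ is its covering number in the supremum norm, and $\omega^{-1}$ is the inverse modulus of continuity of the loss.

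The indicators of $\{x_1>s\}$, $0<s<1$, have total variation one and mutual distance one. Hence the covering number is infinite for small $\varepsilon$ and large $n$. We shall use brackets instead, and the curvature term will be what makes their number finite.

## 4. Complexity of Elastica Balls

The upper bounds in this section hold under the condition

$$
d=p=2,\qquad\text{or}\qquad d\ge3\ \text{ and }\ p\ge d-1. \tag{3}
$$

The lower bounds hold for $p=2$ and all $d\ge2$.

### 4.1 Upper Bounds

Fix $0<\rho\le1/4$. A *bracket* is a pair of Borel sets $S^-\subset S^+\subset\Omega_\rho$. Its *size* is $|S^+\setminus S^-|$, and it *contains* $S$ if $S^-\subset S\cap\Omega_\rho\subset S^+$.

The planar part of the next proof adapts the homotopy argument of Dudley (1974). The other part rests on a standard density estimate (compare Simon, 1993; Ambrosio and Masnou, 2003).

**Lemma 6 (Brackets)** *Assume (3). For $A\ge1$ and $0<\varepsilon\le1$, the family $\mathcal S(A)$ is covered by $N$ brackets of size at most $CA\varepsilon$, where*

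$$
\ln N\le CA\varepsilon^{-1/2}\quad(d=2),\qquad \ln N\le C\varepsilon^{-d}\quad(d\ge3),
$$

*and $C=C(d,p,b,\rho)$. In particular, for fixed $v>0$, it is covered by $\exp(C_vA^{1/\gamma})$ brackets of size at most $v$.*

**Proof** We may assume $\varepsilon<\rho$, since otherwise the bracket $(\emptyset,\Omega_\rho)$ suffices.

A. *The plane.* The set $\partial S$ is a finite union of closed curves and of arcs with endpoints on $\partial\Omega$. Discard the components that miss $\Omega_\rho$. Each remaining arc has length at least $\rho$. Each closed curve has energy at least $2\sqrt b\int|H|\ge4\pi\sqrt b$. Thus at most $CA$ components remain, and they can be cut into at most $CA$ pieces of energy at most one.

Parametrize each piece by a constant speed map $g:[0,1]\to\Omega$. Its length $\ell$ is at most one, so $|g'|\le1$ and

$$\int_0^1|g''|^2=\ell^3\int H^2\,ds\le1/b.$$

By Theorem 1(1), the possible pieces fall into $\exp(C\varepsilon^{-1/2})$ classes of diameter at most $\varepsilon$. Encode $S$ by the ordered list of the classes of its pieces, marking where each component ends and whether it is closed. There are at most $\exp(CA\varepsilon^{-1/2})$ codes.

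For each code choose a representative $S_0$, and let $Z$ be the closed $\varepsilon$-neighborhood of its retained curves. Then $|Z|\le CA\varepsilon$. Suppose $S$ has the same code, and let $x,y\in\Omega_\rho\setminus Z$. The linear homotopy between corresponding curves stays in $Z$, so it avoids $x$ and $y$. It keeps closed curves closed. It also keeps the endpoints of arcs outside $\Omega_\rho$, and hence off the segment $[x,y]$.

It follows that $\partial S$ and $\partial S_0$ have the same intersection number with $[x,y]$ modulo two. In other words,

$$1_S(x)+1_S(y)\equiv1_{S_0}(x)+1_{S_0}(y)\pmod 2.$$

On $\Omega_\rho\setminus Z$, therefore, $S$ agrees with $S_0$ or with its complement. Two brackets per code suffice.

B. *Higher dimensions.* Put $m=d-1$. We claim that

$$
\int_{\partial S\cap B(x,h)}(1+b|H|^p)\ge ch^m\qquad(x\in\partial S\cap\Omega_\rho,\ 0<h<\rho). \tag{4}
$$

Since $|H|^m\le1+|H|^p$, this is clear if the integral of $|H|^m$ over $\partial S\cap B(x,h)$ exceeds $(2C_m)^{-m}$. Otherwise let $a(r)=|\partial S\cap B(x,r)|$. Theorem 1(2), the coarea formula and Hölder's inequality give

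$$a(r)^{(m-1)/m}\le C_ma'(r)+\tfrac12a(r)^{(m-1)/m}$$

for almost every $r<h$. The function $a$ is positive and nondecreasing, so integrating $(a^{1/m})'\ge c$ proves (4).

Divide $\Omega_\rho$ into $\lceil1/\varepsilon\rceil^d$ equal cubes, of side $h\le\varepsilon$. By (4) and bounded overlap, at most $CAh^{1-d}$ of them meet $\partial S$. Every other cube lies inside $S$ or outside it. Recording which of these three cases holds for each cube determines a bracket of size at most $CAh$. There are at most $\exp(C\varepsilon^{-d})$ records.

The last assertion follows by taking $\varepsilon=\min\{1,v/(CA)\}$. ■

### 4.2 Lower Bounds

Let $U\supset\Omega$ be bounded, open and convex, and let $\Sigma$ be a smooth hypersurface without boundary that is properly embedded in $U$. Since $U$ is simply connected, the parity of crossings defines a *coloring* $\chi:U\setminus\Sigma\to\{-1,1\}$ that changes sign across $\Sigma$. It is unique up to sign.

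**Lemma 7 (From Hypersurfaces to Functions)** *For every compact $D\subset\Omega\setminus\Sigma$ there is $f\in\mathcal F$ with $f=\chi$ on $D$ and $E(f)\le1+2\int_\Sigma(1+bH^2)$.*

**Proof** Fix a smooth nondecreasing function $\Theta$ with $\Theta(t)=\operatorname{sign}t$ for $|t|\ge1$. Take $f=\Theta(\chi\operatorname{dist}(\cdot,\Sigma)/\xi)$ with $\xi$ small. The signed distance is smooth near $\Sigma\cap\Omega$, so $f\in\mathcal F$. The level sets with values in $(-1,1)$ are parallel to $\Sigma$ and converge to it smoothly near $\Omega$ as $\xi\to0$. Now apply (1). ■

The following construction is the main step toward necessity. It shows that energy of order $m^\gamma$ allows independent sign choices on cells of volume at most $1/m$ that nearly fill a box.

**Proposition 8 (Shattering)** *For $0<\delta<1$ there is $K=K(d,b,\delta)$ with the following property. Let $(x',z)\in\mathbb R^{d-1}\times\mathbb R$ be orthonormal coordinates, and let $B=B'\times I\subset\Omega$ be a closed box of positive volume in these coordinates. Suppose that every point of $\Omega$ with $x'\in B'$ has $|z|\le w$.*

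*Then for all sufficiently large $m$ there are finitely many disjoint compact sets $D_j\subset B$ and a measurable function $e:\bigcup_j D_j\to\{-1,1\}$ such that*

$$|D_j|\le1/m,\qquad\sum_j|D_j|\ge(1-\delta)|B|,$$

*and such that for every sign vector $\sigma=(\sigma_j)$ some $f_\sigma\in\mathcal F$ satisfies*

$$f_\sigma=\sigma_je\ \text{ on each }D_j,\qquad E(f_\sigma)\le Kwm^\gamma.$$

**Proof** Constants in this proof depend only on $d,b,\delta$.

A. *The plane.* Put $h=m^{-2/3}$ and $a=\delta/7$. Place in $B$ a grid of rectangles of width $\sqrt h$ and height $h$. For large $m$ it covers as large a fraction of $B$ as we wish. Choose $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[a,1-a]$. In the row with middle height $z_0$ draw the curve

$$
z=z_0+(\tfrac12-a)h\sum_j\sigma_j\,\psi\big((x'-x'_j)/\sqrt h\big),
$$

where $x_j'$ runs through the left endpoints of the rectangles of that row. These curves are disjoint, their slopes and curvatures are bounded, and there are at most $2w/h$ of them.

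Let $D_j$ be the concentric subrectangle of relative width $1-2a$ and relative height $1-4a$. The curve passes above or below $D_j$ according to $\sigma_j$. The color of $D_j$ is therefore $\sigma_j$ times a sign that depends only on the row. Lemma 7 gives $E(f_\sigma)\le Cw/h$, as required.

From now on $d\ge3$.

B. *Two profiles with the same ends.* The catenoid in $\mathbb R^d$ is the minimal hypersurface $|x'|=\mathsf c(z)$, where $\mathsf c$ is even and strictly convex, $\mathsf c(0)=1$, and

$$\mathsf c^{\,d-2}\cos\beta=1,\qquad \tan\beta=\mathsf c'.$$

The inclination $\beta$ takes every value in $(-\pi/2,\pi/2)$. For an odd integer $M$ and $1\le i<M$, let $u_i>0$ be the height at which $\sin\beta=i/M$. The radius there is

$$r_i=(1-i^2/M^2)^{-1/(2d-4)}.$$

We can choose $M$ and $l\le M-2$ so that $r_1/r_{l+1}$ is arbitrarily small and $r_l/r_{l+1}$ is arbitrarily close to one. To do so, fix $a<1$ close to one, put $l=\lfloor aM\rfloor$, and take $M$ large.

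We form continuous profiles $r(z)$ from translates of $\mathsf c$, allowing corners at the radii $r_i$ where the slope reverses its sign.

- A *thin segment* goes from radius $1$ to $r_1$ and back, $k'$ times.
- A *thick segment* goes from $1$ to $r_{l+1}$, then down to $r_l$ and back $k$ times, and finally returns to $1$.

Given $k$, choose $k'$ so that the two segments differ in height by at most $2u_1$. Let $r^+$ be the thin segment followed by the thick one, and let $r^-$ have the opposite order. Both are defined on the same interval $[0,\ell]$, and both start and end at a catenoid neck. Copies of them can thus be joined smoothly in any order.

Outside a set of heights of measure at most $2u_1+4u_l$, one of $r^\pm(z)$ is at most $r_1$ and the other is at least $r_l$. This exceptional measure does not depend on $k$. We can therefore fix $M,l,k$ so that

$$O=\{(x',z):0<z<\ell,\ |x'|\text{ is strictly between }r^+(z)\text{ and }r^-(z)\}$$

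fills at least a fraction $1-\delta/4$ of the cylinder $\{|x'|\le r_{l+1}\}\times[0,\ell]$.

C. *Packing.* Choose finitely many disjoint closed balls in $(0,1)^{d-1}$ with total volume at least $1-\delta/4$. Repeat them periodically, scale by a small $h>0$, and keep the balls that lie in the interior of $B'$. Over each ball stack similar copies of the cylinder, upward and downward from height zero.

Index by $j$ the cylinders contained in $B$. In cylinder $j$ use the scaled profile $r^{\sigma_j}$, and in all other cylinders use $r^+$. Each stack now contains a continuous *tube* made of pieces of catenoids. Each cylinder has volume at most $Ch^d$, and we choose $h$ so that $Ch^d=1/m$. For large $m$, the copies $O_j$ of $O$ fill at least a fraction $1-3\delta/4$ of $B$.

Call $z$ a *corner height* if either profile has a corner at that height in some cylinder. Only boundedly many cylinder sizes occur, so $[-3w,3w]$ contains at most $Cw/h$ corner heights. Cut the tubes at $z=\pm w'$, where $w'\in(2w,3w)$ and neither of $\pm w'$ is a corner height. Add a horizontal hyperplane at every corner height in $(-w',w')$. Truncate these hyperplanes at horizontal distance $\sqrt d+2$ from the center of $\Omega$. They do not depend on $\sigma$.

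Let $\Gamma$ be the union of the tubes and the hyperplanes. By the hypothesis on $w$, all its cut edges lie outside the closure of some small convex neighborhood $U$ of $\Omega$. Choose compact sets $D_j\subset O_j$ that avoid the hyperplanes and have total volume at least $(1-\delta)|B|$. They avoid $\Gamma$ for every $\sigma$.

D. *Balancing.* A tube meets a hyperplane in a sphere, which we call a *junction*. Let $\beta_-$ and $\beta_+$ be the inclinations of the profile just below and just above it. Give the tubes multiplicity $M$, and give the hyperplanes multiplicity $2M$ outside the tubes. Give the flat disk bounded by the junction the multiplicity

$$q=2M+M(\sin\beta_+-\sin\beta_-).$$

This equals $2M$ where the profile is smooth, and $2M\pm2i$ at a corner of type $r_i$. Hence $q$ is even and at least two. In the meridian half-plane with coordinates $(r,z)$, the four directions leaving the junction satisfy

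$$
2M(1,0)+q(-1,0)+M(\sin\beta_+,\cos\beta_+)+M(-\sin\beta_-,-\cos\beta_-)=0, \tag{5}
$$

because $\cos\beta_+=\cos\beta_-$.

There are at most $Cw/h$ hyperplanes, each of bounded area. The tubes pass through at most $Cwh^{-d}$ cylinders and have area at most $Ch^{d-1}$ in each. Thus the area of $\Gamma$, counted with multiplicity, is at most $Cw/h$.

E. *Smoothing and coloring.* All pieces of $\Gamma$ are minimal, and all junctions satisfy (5). Lemma 18 in Appendix A therefore gives a smooth embedded hypersurface $\Sigma$, arbitrarily close to $\Gamma$ and with boundary outside $U$, such that

$$\int_\Sigma(1+bH^2)\le Cw/h+1.$$

Away from the junctions, each piece of $\Gamma$ is replaced by as many parallel sheets as its multiplicity.

Cover $\bigcup_j D_j$ by finitely many closed balls in $U\setminus\Gamma$. Join their centers by paths in $U$ that avoid the junctions and cross $\Gamma$ transversally. If $\Sigma$ is close enough to $\Gamma$, it misses the balls. Each crossing of a flat piece then gives an even number of crossings of $\Sigma$, and each crossing of a tube gives an odd number. After a global change of sign, the color on these balls is $+1$ inside the tubes and $-1$ outside.

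A point of $D_j$ lies inside the tube for exactly one of the two profiles. Set $e=1$ if this profile is $r^+$, and $e=-1$ otherwise. Then $\chi=\sigma_je$ on $D_j$. For large $m$, Lemma 7 yields $f_\sigma$ with $E(f_\sigma)\le Cw/h\le Kwm^{1/d}$. ■

## 5. Binary Classification Consistency

We prove sufficiency first, then necessity, and finally consider arbitrary input distributions.

### 5.1 Sufficiency

**Lemma 9 (Concentration)** *Assume (3), let $\mu$ be absolutely continuous, and let $\delta>0$. There are $c,C>0$ such that, for all $V\ge1$ and $n\ge1$,*

$$
\Pr\Big(\sup_{f\in\mathcal F,\ E_p(f)\le V}|R_{L,T}(f)-R_{L,P}(f)|>\delta\Big)\le2\exp(CV^{1/\gamma}-cn).
$$

**Proof** Choose $k$ so that $\varphi$ varies by at most $\delta/4$ on intervals of length $4/k$. By absolute continuity, there are $\rho,v>0$ such that

$$\mu\big((\Omega\setminus\Omega_\rho)\cup Z\big)\le\frac{\delta}{4\|\varphi\|}\quad\text{whenever }|Z|\le kv.$$

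Divide $[-1,1]$ into $k$ equal intervals. If $E_p(f)\le V$, then by (1) the $j$-th interval contains a regular value $t_j$ with $W(\{f>t_j\})\le kV$. Assign to $f$ a list of $k$ brackets of size at most $v$ that contain these sets. By Lemma 6, $\exp(CV^{1/\gamma})$ lists suffice.

At a point $x\in\Omega_\rho$ outside the gaps of these brackets, the list determines how many $t_j$ lie below $f(x)$. It therefore locates $f(x)$ in an interval of length $4/k$. Each list thus provides measurable functions $\underline L,\overline L$ with

$$0\le\underline L(x,y)\le L(y,f(x))\le\overline L(x,y)\le\|\varphi\|,\qquad \mathbb E(\overline L-\underline L)\le\delta/2$$

for all $f$ assigned to it. Apply Hoeffding's inequality with deviation $\delta/2$ to all these functions, and take a union bound. ■

**Theorem 10 (Strong Consistency)** *Assume (3), $\lambda_n\to0$ and $n^\gamma\lambda_n\to\infty$. For every $p$-elastica classifier and every $P$ with absolutely continuous marginal, almost surely*

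$$
R_P(f_n)\to R_P,\qquad R_{L,P}(f_n)\to R_{L,P},\qquad R_{L,T}(f_n)\to R_{L,P}. \tag{6}
$$

**Proof** Comparison with the zero function gives $E_p(f_n)\le V_n:=(\varphi(0)+1)/\lambda_n$ for large $n$. Since $V_n^{1/\gamma}=o(n)$, Lemma 9 and the Borel–Cantelli lemma give $R_{L,T}(f_n)-R_{L,P}(f_n)\to0$ almost surely.

For any fixed $g\in\mathcal F$ of finite energy,

$$R_{L,T}(f_n)\le R_{L,T}(g)+\lambda_nE_p(g)+\tau_n\to R_{L,P}(g)$$

almost surely. Applying this along a minimizing sequence from Lemma 5 proves the last two limits. Lemma 4 gives the first. ■

### 5.2 Necessity

For a box $B\subset\Omega$, let $P_B$ be the distribution with $X$ uniform on $B$ and $P(Y=1\mid X)=2/3$. Its Bayes risk is $1/3$, its optimal $L$-risk is $\Phi^*(2/3)$, and

$$R_{P_B}(f)-R_{P_B}=\frac{|B\cap\{f\le0\}|}{3|B|}. \tag{7}$$

**Lemma 11 (Underfitting)** *Assume (3) and $\limsup\lambda_n>0$. There is a distribution with uniform marginal for which no $p$-elastica classifier is Bayes consistent.*

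**Proof** Restrict $n$ to a subsequence on which $\lambda_n\ge\lambda_0>0$. Then eventually $E_p(f_n)\le V:=1+(\varphi(0)+1)/\lambda_0$.

Let $P^h$ have uniform marginal, with label $-1$ on one third of each grid cube of side $h$ and label $+1$ elsewhere. The $L$-risks under $P^h$ and $P_\Omega$ agree on functions that are constant on these cubes. By (2) and the uniform continuity of $\varphi$,

$$\delta_h:=\sup_{E_p(f)\le V}|R_{L,P^h}(f)-R_{L,P_\Omega}(f)|\to0\qquad(h\to0).$$

Draw the sample from $P^h$. Lemma 9 and comparison with the best constant function give $\limsup R_{L,P_\Omega}(f_n)\le\Phi^*(2/3)+\delta_h$ almost surely. For small $h$, Lemma 4 and (7) then show that eventually $|\{f_n\le0\}|\le1/6$. Hence $R_{P^h}(f_n)\ge1/6$, whereas $R_{P^h}=0$. ■

**Lemma 12 (Overfitting)** *Let $p=2$ and $0<\delta\le1/16$, and take $B,w,K$ as in Proposition 8. For large $n$ there is a rule $T\mapsto g_n\in\mathcal F$ with $R_{P_B}(g_n)\ge R_{P_B}+1/12$ such that, with probability at least $1/2$ under $P_B$,*

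$$
J_n(g_n)\le\varphi_*+\sqrt\delta\,\|\varphi\|+K\delta^{-\gamma}\,w|B|^{-\gamma}\,n^\gamma\lambda_n. \tag{8}
$$

**Proof** Apply Proposition 8 with $m=n/(\delta|B|)$, so that $\mu(D_j)\le\delta/n$. Call a sample point *isolated* if it lies in some $D_j$ that contains no other sample point. The expected fraction of points that are not isolated is at most $2\delta$. By Markov's inequality, this fraction is at most $\sqrt\delta$ with probability at least $1-2\sqrt\delta\ge1/2$.

If $D_j$ contains an isolated point $X_i$, put $\sigma_j=Y_ie(X_i)$. Otherwise choose $\sigma_j$ so that $\sigma_je=-1$ on at least half of $D_j$. Let $g_n=t_*f_\sigma$. Every isolated point has loss $\varphi_*$, which gives (8).

The cells without sample points have total mass at least $1-2\delta$. By (7), the excess risk is at least $(1-2\delta)/6\ge1/12$. ■

We can now state the main result. Requiring the training risk to converge together with the test risk, as in (6), is the classical notion of consistency for risk minimization (Vapnik, 1998).

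**Theorem 13 (Sharp Consistency Threshold)** *Let $d\in\{2,3\}$, so that $\gamma=2/3$ or $\gamma=1/3$, respectively. For every admissible loss, every $b>0$ and every positive sequence $\lambda_n$, the following are equivalent.*

*(a) $\lambda_n\to0$ and $n^\gamma\lambda_n\to\infty$.*

*(b) Every elastica classifier satisfies (6) almost surely, for every $P$ with absolutely continuous marginal.*

*(c) Some elastica classifier satisfies (6) in probability, for every such $P$.*

*Moreover, if $\liminf n^\gamma\lambda_n=0$, then some elastica classifier is not Bayes consistent for $P_\Omega$.*

**Proof** Theorem 10 shows that (a) implies (b), and (b) clearly implies (c). Assume (c). Lemma 11 gives $\lambda_n\to0$. Suppose that $n^\gamma\lambda_n$ is bounded along a subsequence.

We first show that the factor $w|B|^{-\gamma}$ in (8) can be made arbitrarily small. For $d=2$, take $x'=(x_1+x_2)/\sqrt2$ and $z=(x_1-x_2)/\sqrt2$, or any other orthonormal coordinates. Step A of Proposition 8 uses the hypothesis on $w$ only through the bound $|I|\le2w$. In the plane, Proposition 8 and Lemma 12 therefore hold for every box with $|I|\le2w$. In particular they hold for $B=[0,1]\times[0,w]$ in the standard coordinates, and for this box $w|B|^{-2/3}=w^{1/3}$.

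For $d=3$, put $u=(x_1+x_2)/\sqrt2$, $z=(x_1-x_2)/\sqrt2$ and $x'=(u,x_3)$. Then $|z|\le u$ on $\Omega$. For $w\le1/2$, the box

$$B=\{w/2\le u\le w,\ \ 0\le x_3\le1,\ \ 0\le z\le w/2\}$$

lies in $\Omega$ and satisfies the hypothesis of Proposition 8. It has $w|B|^{-1/3}=(4w)^{1/3}$.

Let $\Delta=\Phi^*(2/3)-\varphi_*>0$. Choose $\delta\le1/16$ with $\sqrt\delta\|\varphi\|\le\Delta/3$. Then choose $w$ so that the last term of (8) is at most $\Delta/3$ along the subsequence. For large $n$ in this subsequence, with probability at least $1/2$,

$$R_{L,T}(f_n)\le J_n(g_n)+\tau_n\le R_{L,P_B}-\Delta/3+\tau_n.$$

This contradicts (c), so (a) holds.

For the last assertion take $B=\Omega$, $w=1$ and $\delta_k\downarrow0$. Choose increasing $n_k$ so that Lemma 12 applies with $\delta_k$ and the last term of (8) is at most $\delta_k$. Starting from any elastica classifier, replace $f_{n_k}$ by $g_{n_k}$ whenever (8) holds. Since $J_n\ge\varphi_*$, the new rule still has tolerances tending to zero. At each $n_k$ its excess risk is at least $1/12$ with probability at least $1/2$. ■

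### 5.3 Universal Consistency

Neither the restriction on $p$ nor the assumption on $\mu$ can be dropped from Theorem 10.

**Theorem 14 (Obstructions)** *Let $\lambda_n$ be any positive sequence.*

*(1) Suppose $1\le p<d-1$, which includes $p=2$ with $d\ge4$. For any positive tolerances $\tau_n\to0$, some $p$-elastica classifier with these tolerances satisfies $R_{P_\Omega}(f_n)\to2/3$ almost surely.*

*(2) For every $d\ge2$, some elastica classifier is not universally consistent.*

**Proof** (1) We use the spike construction known for TV (Hu et al., 2022). The sample points are almost surely distinct. Let $0\le\psi\le1$ be smooth, equal to one on $[0,1/2]$, and zero on $[1,\infty)$. For small $r$, the function

$$f=-t_*+2t_*\sum_{Y_i=1}\psi(|x-X_i|/r)$$

has training loss $\varphi_*$ and energy at most $Cn(r^{d-1}+r^{d-1-p})$. Choose $r$ so small that $\lambda_nE_p(f)\le\tau_n$ and $|\{f>0\}|\le1/n$.

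(2) By part (1) and Lemma 11, we may assume $\lambda_n\to0$. Let $X=(X',1/2)$ with $X'$ uniform on $[0,1]^{d-1}$, and let $P(Y=1\mid X)=2/3$. Choose a smooth $g$ with $|g|\le1$, with $g(X_i')=Y_i$ for all $i$, and with $g=-1$ outside a set of measure at most $1/n$. With $\Theta$ as in Lemma 7, put

$$f(x',x_d)=t_*\,\Theta\big((\tfrac12+\xi g(x')-x_d)/\xi^2\big).$$

For small $\xi$ the training loss is $\varphi_*$. The level sets are translates of the graph of $\xi g$, so $E(f)\to2t_*$ as $\xi\to0$. For small $\xi$, then, $f$ minimizes $J_n$ within the tolerance $3\lambda_n$. Its risk tends to $2/3$, while the Bayes risk is $1/3$. ■

Both obstructions exploit point evaluation. Once point values are replaced by local averages, the classical argument for histogram rules applies (Devroye et al., 1996).

**Proposition 15 (Averaged Elastica)** *Let $d\ge2$, $\lambda_n\to0$, $h_n\to0$ and $nh_n^d\to\infty$, with $1/h_n\in\mathbb N$. Suppose $f_n$ minimizes $R_{L,T}(\Pi_{h_n}f)+\lambda_nE(f)$ over $\mathcal F$ within $\tau_n\to0$. Then $\Pi_{h_n}f_n$ satisfies (6) almost surely for every $P$.*

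**Proof** Let $P_n$ be the empirical measure, and let $Z_n=\sum_{Q,y}|(P_n-P)(Q\times\{y\})|$, summed over grid cubes and labels. Then $\mathbb EZ_n\le(2/(nh_n^d))^{1/2}$. Changing one observation changes $Z_n$ by at most $2/n$, so McDiarmid's inequality gives $Z_n\to0$ almost surely.

The training and test $L$-risks of every $\Pi_{h_n}f$ differ by at most $\|\varphi\|Z_n$. Also $\Pi_{h_n}g\to g$ uniformly for each $g\in\mathcal F$. The comparison in the proof of Theorem 10 now applies. ■

## 6. Convergence Rates

In this section $p=2$. Fix $V>0$ and $\Lambda\ge2^{d+1}$. Let $\mathcal P$ consist of the distributions for which

- $\mu$ is supported in $\Omega_{1/4}$ and has density at most $\Lambda$;
- $\mathbb E[Y\mid X=x]=\eta(x)$ for some $\eta\in\mathcal F$ with $E(\eta)\le V$.

Constants may now depend on $d,b,V,\Lambda$. We use the standard relation

$$
R_P(f)-R_P=\int_{\{\operatorname{sign}f\ne\operatorname{sign}\eta\}}|\eta|\,d\mu\le\|f-\eta\|_{L^1(\mu)}. \tag{9}
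$$

The planar upper bound follows from chaining with brackets (see van de Geer, 2000), applied to one level set at a time. For $q\in\{1,y\}$, write $\nu_q(g)=\int q\,g(x)\,d(P-P_n)$.

**Lemma 16 (Localized Concentration)** *Let $d=2$, $P\in\mathcal P$ and $n^{-1/2}\le s\le1$. With probability at least $1-C\exp(-(ns^2)^{1/3})$, all $S,S'\in\bigcup_A\mathcal S(A)$ and both choices of $q$ satisfy*

$$
|\nu_q(1_S-1_{S'})|\le s\,\mu(S\triangle S')+Cn^{-2/3}s^{-1/3}\big(1+W(S)+W(S')\big).
$$

**Proof** For integers $A\ge1$ and $k\ge0$, Lemma 6 with $\rho=1/4$ covers $\mathcal S(A)$ by $\exp(CA2^k)$ brackets whose gaps have $\mu$-measure at most $CA4^{-k}$. Call these the brackets of level $k$. Let $k_0\le k_1$ be the least integers with $8^{k_0}\ge ns^2$ and $8^{k_1}\ge n$.

For $|g|\le1$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,

$$|\nu_q(g)|\le\sqrt{2x\mu(g^2)/n}+2x/n. \tag{10}$$

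For each $A$ and each $k\ge k_0$, apply (10) with $x=C_1A2^k$ to all differences of indicators of two bracket endpoints of level $k$ or $\max\{k-1,k_0\}$. If $C_1$ is large, the total failure probability is at most

$$C\sum_{A\ge1}\sum_{k\ge k_0}e^{-A2^k}\le Ce^{-2^{k_0}}.$$

Assume that none of these inequalities fails. Given $S,S'$, put $A=\lceil1+W(S)+W(S')\rceil$. Let $S_k$ and $S_k'$ be the lower endpoints of level $k$ brackets containing them. At the first level, (10) and $\sqrt{2xv/n}\le sv+x/(2ns)$ give

$$|\nu_q(1_{S_{k_0}}-1_{S'_{k_0}})|\le s\mu(S\triangle S')+CA\Big(s4^{-k_0}+\frac{2^{k_0}}{ns}\Big).$$

Since $\mu(S_k\triangle S_{k-1})\le CA4^{-k}$, the increments satisfy

$$\sum_{k_0<k\le k_1}|\nu_q(1_{S_k}-1_{S_{k-1}})|\le CA\sum_{k_0<k\le k_1}\Big(\frac{2^{-k/2}}{\sqrt n}+\frac{2^k}{n}\Big).$$

Finally, if $Z$ is the gap of the level $k_1$ bracket containing $S$, then

$$|\nu_q(1_S-1_{S_{k_1}})|\le2\mu(Z)+|\nu_1(1_Z)|\le CAn^{-2/3}.$$

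The last two bounds also hold for $S'$. Apart from $s\mu(S\triangle S')$, each right-hand side is at most $CAn^{-2/3}s^{-1/3}$. ■

**Theorem 17 (Minimax Rates)** *With the infimum taken over all learning rules,*

$$
\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\big[R_P(\hat f)-R_P\big]\asymp\begin{cases}n^{-2/7},&d=2,\\ n^{-1/(d+2)},&d\ge3.\end{cases}
$$

*For $d=2$ this rate is attained by every elastica classifier with the squared loss, $\lambda_n=n^{-4/7}$ and $\tau_n\le\lambda_n$. Such a classifier also satisfies*

$$\sup_{P\in\mathcal P}\mathbb E\|f_n-\eta\|^2_{L^2(\mu)}\le Cn^{-4/7},$$

*which is the minimax rate for estimating $\eta$.*

**Proof** A. *Upper bound for $d=2$.* We have the identity

$$(y-f)^2-(y-\eta)^2=\int_{-1}^12(t-y)\big(1_{\{f>t\}}-1_{\{\eta>t\}}\big)\,dt.$$

Put $r=\|f_n-\eta\|_{L^2(\mu)}$. For $f=f_n$, the $P$-integral of the left side is $r^2$. Its $P_n$-integral is at most $\lambda_n(V-E(f_n))+\tau_n$. Moreover,

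$$\int_{-1}^1\mu(\{f_n>t\}\triangle\{\eta>t\})\,dt=\|f_n-\eta\|_{L^1(\mu)}\le r.$$

On the event of Lemma 16, integration in $t$ and (1) therefore give

$$r^2\le\lambda_n(V-E(f_n))+\tau_n+4sr+C_2n^{-2/3}s^{-1/3}(2+E(f_n)+V),$$

where we may take $C_2\ge1$. Choose $s=C_2^3n^{-2/7}$, which is allowed for large $n$. Then $C_2n^{-2/3}s^{-1/3}=\lambda_n$, and the terms in $E(f_n)$ cancel. It follows that

$$r^2\le16s^2+2(2V+3)\lambda_n\le Cn^{-4/7}.$$

The exceptional event has probability at most $C\exp(-n^{1/7})$, and $r\le2$ always. This proves the regression bound, and (9) gives the classification bound.

B. *Upper bound for $d\ge3$.* On each grid cube $Q$ of side $h$, let $\hat f$ be the mean of the observed labels, or zero if there are none. Let $\bar\eta$ be the $\mu$-average of $\eta$ on $Q$. By (2),

$$\|\eta-\bar\eta\|_{L^1(\mu)}\le2\|\eta-\Pi_h\eta\|_{L^1(\mu)}\le Ch.$$

If $N_Q$ is the number of sample points in $Q$, then $\mathbb E(N_Q+1)^{-1}\le(n\mu(Q))^{-1}$. Hence

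$$\mathbb E\|\hat f-\bar\eta\|_{L^1(\mu)}\le\sum_Q\mu(Q)\,\mathbb E\sqrt{2/(N_Q+1)}\le\sqrt{2/(nh^d)}.$$

Take $h\asymp n^{-1/(d+2)}$ and use (9).

C. *Lower bound.* We use Assouad's method (Tsybakov, 2009). Apply Proposition 8 with $B=\Omega_{1/4}$, $w=1$, $\delta=1/2$ and $m=n^{1/(1+2\gamma)}$. Let $\mu$ be uniform on $\bigcup_j D_j$, so that its density is at most $2^{d+1}$. Let $P_\sigma$ have marginal $\mu$ and regression function $af_\sigma$, where $a=c_0m^{-\gamma}$. For $c_0\le\min\{V/K,1/2\}$, all the $P_\sigma$ belong to $\mathcal P$.

If $\sigma$ and $\sigma'$ differ only in coordinate $j$, the Kullback–Leibler divergence between the laws of the samples is

$$n\mu(D_j)\,a\ln\frac{1+a}{1-a}\le2^{d+3}\,\frac{na^2}{m}=2^{d+3}c_0^2.$$

For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. Now let $\sigma$ be uniformly distributed. For each $x\in D_j$, any rule misses the sign $\sigma_je(x)$ with probability at least $1/4$. By (9), its average excess risk is at least

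$$a/4=(c_0/4)\,n^{-\gamma/(1+2\gamma)}.$$

The exponent is $2/7$ for $d=2$ and $1/(d+2)$ for $d\ge3$. The planar regression lower bound follows from (9) and Jensen's inequality. ■

Step B uses only the total variation of $\eta$ and is valid for $d=2$ as well. Step C applies to a TV ball if Proposition 8 is replaced by $m$ disjoint bumps, whose total variation is $O(m^{1/d})$. The classification rate for a TV ball is therefore $n^{-1/(d+2)}$ for all $d\ge2$. Bounding the squared mean curvature improves this rate only in the plane.

## 7. Conclusion

For inputs with a density, the elastica penalty prevents overfitting in dimensions two and three, exactly above the scales $n^{-2/3}$ and $n^{-1/3}$. In higher dimensions the curvature exponent must be at least $d-1$, unless point values are replaced by averages. In the plane the elastica classifier is also minimax optimal.

These results concern the variational problem. They do not cover the radial basis function solvers of Lin et al. (2015), which restrict the function class further. At the borderline $\lambda_n\asymp n^{-\gamma}$ we proved that the training risk can fail to converge to the optimal value, but we have not decided whether the test risk alone converges. For $d\ge4$ and $p\ge d-1$, we do not know whether the scale $n^{-1/d}$ in Theorem 10 is necessary.

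## Appendix A: Smoothing the Junctions

Bending a small saddle tower along a junction is the usual first step in desingularization constructions (Traizet, 1996; Kapouleas, 1997). We need only this step, since the resulting hypersurface does not have to be exactly minimal.

**Lemma 18** *Let $\Gamma$ be the complex constructed in Proposition 8, and let $\mathcal A$ be its area counted with multiplicity. Every neighborhood of $\Gamma$ contains a compact smooth embedded hypersurface $\Sigma$, with boundary outside $U$, such that*

$$\int_\Sigma(1+bH^2)\le\mathcal A+1.$$

*Outside an arbitrarily small neighborhood of the junctions, $\Sigma$ consists of $q$ parallel copies of each piece of multiplicity $q$.*

**Proof** We use a small length $\xi$ and a large integer $N$. Constants may depend on the fixed complex $\Gamma$, which has finitely many junctions, but not on $\xi$ or $N$.

A. *Straightening.* In the meridian half-plane, a junction is a point $(r_0,z_0)$ with $r_0>0$, from which four smooth arcs leave. Each arc is a graph $u=g(t)$ over its tangent ray, with $g(0)=g'(0)=0$. Multiply $g$ by a cutoff in $t/\xi$ that vanishes for $t\le3\xi$ and equals one for $t\ge4\xi$.

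The new arcs have uniformly bounded curvature. The hypersurfaces they generate have bounded $H$ on a set of area $O(\xi)$ and are minimal elsewhere.

B. *Parallel sheets.* Remove the portions $t<2\xi$ at all junctions. Replace each remaining piece of multiplicity $q$ by its parallel copies at distances $1/N,\dots,q/N$ on one fixed side. On each ray, orient the coordinate $u$ toward that side. For large $N$ these copies are disjoint, and they converge smoothly to the pieces. The upper limit of their total energy is at most $\mathcal A+C\xi$.

C. *Inserting a tower.* Near a junction, measure $x'$ from the axis of the tube and write

$$x'=r(\cos\theta,\ \omega\sin\theta),\qquad 0\le\theta\le\pi,\quad\omega\in S^{d-3},\qquad v=(r-r_0,\ z-z_0).$$

For $d=3$ this means $\omega=\pm1$. The four multiplicities are at least two, have even sum, and satisfy (5). Let $\mathcal T$ be the corresponding tower from Theorem 1(3). Put $\varepsilon=\pi r_0/N$, and insert the hypersurface

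$$\{(v/\varepsilon,\ N\theta/\pi)\in\mathcal T\},$$

with its wings cut at $t=\xi$.

This hypersurface is smooth at $\theta=0$ and $\theta=\pi$. Indeed, these values correspond to mirror planes, which $\mathcal T$ meets orthogonally. Near $\theta=0$ there is thus a defining function that is even in $\theta$ and has nonzero gradient in $v$. A smooth even function of $\theta$ is a smooth function of $\theta^2$, and $\theta^2$ is smooth near the pole of $S^{d-2}$. The same argument applies at $\theta=\pi$.

With $\zeta=r_0\theta$, the Euclidean metric is

$$|dv|^2+(r/r_0)^2d\zeta^2+r^2\sin^2\theta\,d\omega^2. \tag{11}$$

In the variables $(v,\zeta)$ the inserted surface is $\varepsilon\mathcal T$. It is minimal for the flat metric, and its second fundamental form is bounded by $CNe^{-cN|v|}$. The first two terms of (11) differ from the flat metric by $O(|v|)$ and have bounded derivatives. They therefore produce mean curvature of size at most

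$$C\big(1+|v|Ne^{-cN|v|}\big)\le C.$$

The last term of (11) adds $(d-3)\,\partial_{\mathbf n}\ln(r\sin\theta)$, where $\mathbf n$ is the unit normal. The $\zeta$-component of $\mathbf n$ vanishes on the mirror planes and decays exponentially along the wings, together with its derivatives. It is thus bounded by $C\min\{1,N\sin\theta\}e^{-cN|v|}$. Consequently,

$$|H|\le C+C(d-3)\min\{1/\sin\theta,\ N\}\,e^{-cN|v|}. \tag{12}$$

The mirror planes divide the insert into $N$ layers. Each layer has area $O(\xi/N)$ once $N\xi\ge1$. The area and the first term of (12) therefore contribute $O(\xi)$ to the energy.

The second term of (12) occurs only for $d\ge4$. Consider the $k$-th layer from the nearest pole. There the minimum in (12) is at most $CN/k$, and the volume factor $\sin^{d-3}\theta$ is at most $Ck/N$. The integral of $e^{-2cN|v|}$ over the corresponding layer of $\varepsilon\mathcal T$ is at most $CN^{-2}$. The total contribution of this term is thus at most

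$$C\sum_{k=1}^N\frac{N^2}{k^2}\cdot\frac kN\cdot\frac1{N^2}\le\frac{C(1+\ln N)}{N}.$$

D. *Joining the wings to the sheets.* Over a ray of multiplicity $q$, the wings are ordered graphs

$$u=\varepsilon g_i(t/\varepsilon,\ N\theta/\pi),\qquad g_1<\dots<g_q.$$

On $\xi\le t\le2\xi$, interpolate between the $i$-th wing and the sheet $u=i/N$, using the same cutoff in $t$ for all $i$. Convex combinations preserve the order, so the sheets stay disjoint. Sheets over different rays are disjoint for large $N$.

For fixed $\xi$, the exponential convergence of the wings shows that these graphs tend to zero in $C^2$ as $N\to\infty$. This remains true at the poles, where evenness bounds $|\cot\theta\,\partial_\theta u|$ by $C\sup|\partial_\theta^2u|$. The limiting hypersurfaces have bounded mean curvature and area $O(\xi)$.

The pieces from steps B, C and D form a smooth embedded hypersurface $\Sigma$. Its boundary lies near the cut edges of $\Gamma$, hence outside $U$, and

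$$\limsup_{N\to\infty}\int_\Sigma(1+bH^2)\le\mathcal A+C\xi.$$

Choose $\xi$ small and then $N$ large. ■

## References

L. Ambrosio and S. Masnou. A direct variational approach to a problem arising in image reconstruction. *Interfaces and Free Boundaries*, 5:63–81, 2003.

M. S. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2:295–317, 1967.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

N. García Trillos and R. Murray. A new analytical approach to consistency and overfitting in regularized empirical risk minimization. *European Journal of Applied Mathematics*, 28:886–921, 2017.

A. J. Hu, A. Green, and R. J. Tibshirani. The Voronoigram: Minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514, 2022.

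N. Kapouleas. Complete embedded minimal surfaces of finite total curvature. *Journal of Differential Geometry*, 47:95–169, 1997.

H. Karcher. Embedded minimal surfaces derived from Scherk's examples. *Manuscripta Mathematica*, 62:83–114, 1988.

T. Lin, H. Xue, L. Wang, and H. Zha. Total variation and Euler's elastica for supervised learning. arXiv:1206.4641, 2012.

T. Lin, H. Xue, L. Wang, B. Huang, and H. Zha. Supervised learning via Euler's elastica models. *Journal of Machine Learning Research*, 16:3637–3686, 2015.

L. Mazet, M. M. Rodríguez, and M. Traizet. Saddle towers with infinitely many ends. arXiv:math/0611731, 2006.

J. H. Michael and L. M. Simon. Sobolev and mean-value inequalities on generalized submanifolds of $\mathbb R^n$. *Communications on Pure and Applied Mathematics*, 26:361–379, 1973.

J. Pérez and M. Traizet. The classification of singly periodic minimal surfaces with genus zero and Scherk-type ends. *Transactions of the American Mathematical Society*, 359:965–990, 2007.

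L. Simon. Existence of surfaces minimizing the Willmore functional. *Communications in Analysis and Geometry*, 1:281–326, 1993.

I. Steinwart. Consistency of support vector machines and other regularized kernel classifiers. *IEEE Transactions on Information Theory*, 51:128–142, 2005.

M. Traizet. Construction de surfaces minimales en recollant des surfaces de Scherk. *Annales de l'Institut Fourier*, 46:1385–1442, 1996.

A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

S. van de Geer. *Empirical Processes in M-Estimation.* Cambridge University Press, 2000.

V. N. Vapnik. *Statistical Learning Theory.* Wiley, 1998.

K. R. Varshney and A. S. Willsky. Classification using geometric level sets. *Journal of Machine Learning Research*, 11:491–516, 2010.
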